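# DYNAMIC REGULARIZED SUBMODULAR MAXIMIZATION UNDER REPRICING: THE POWER AND LIMITS OF PREPROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized submodular maximization weighs a submodular utility, which is expensive to evaluate, against explicit costs. In the fully dynamic model, a change of cost is handled by deleting an element and inserting it again as a new one. This ignores what could have been learned about the utility beforehand. We ask how much such knowledge is worth when the $n$ elements and their utility are fixed and only the prices move. Suppose each round changes up to $b$ prices. For every approximation ratio $\rho\le 1/3$, we show that with polynomial preprocessing, the optimal number of oracle queries per round is $\min\{\rho^2b,\rho^3n\}$, up to polylogarithmic factors and an additive polylogarithmic term. In particular, arbitrary price vectors can be answered with polylogarithmically many queries at ratio $\tilde\Theta(n^{-1/3})$ and no better, whereas approximating the utility everywhere gives only $\tilde\Theta(n^{-1/2})$. We also prove that ratio $1/2+\epsilon$ requires $n^{c}$ queries per single update, for some $c=c(\epsilon)>0$, even with $2^{n^{c}}$ bits of arbitrary advice about the utility. This barrier was previously known only without preprocessing.

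## 1 INTRODUCTION

Many selection tasks ask for a set that is both useful and cheap. *Regularized submodular maximization* models them as $\max_{|S|\le k} f(S)-\ell(S)$, with a monotone submodular utility $f$ and a nonnegative modular cost $\ell$. Since this objective can be negative, an algorithm is said to have ratio $\rho$ if it achieves $\rho f(O)-\ell(O)$, where $O$ is optimal (Sviridenko et al., 2017; Harshaw et al., 2019).

Anonymous (2026) recently brought this problem to the fully dynamic setting. Their algorithm, BATCHREG, has ratio $(3-\sqrt5)/2-\epsilon$ and makes polylogarithmically many queries per insertion or deletion. They also observe that the lower bound of Chen & Peng (2022) excludes constant ratios above $1/2$ at this query cost. In their model, an item that returns is a fresh record about which nothing is remembered.

The two parts of a regularized objective, however, need not change together. A buyer may face the same suppliers for years and receive a new price list every day. Reading prices takes no oracle queries, and the utility can be studied before the first list arrives. Neither known result settles this situation. BATCHREG pays for each changed price separately, and the hard functions of Chen and Peng have short descriptions that could be stored in advance. We therefore ask: *if only prices change, how many oracle queries can preprocessing save?*

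**Our Contributions.** We study **d**ynamic **r**egularized **s**ubmodular maximization under **r**epricing (the DRSR problem), in which each round changes at most $b$ of the $n$ costs.

- **An algorithm.** For every $\rho\le1/3$, our algorithm REPRICE makes $\tilde O(n^2)$ preprocessing queries and then $\tilde O(1+\min\{\rho^2b,\rho^3n\})$ expected amortized queries per round (Theorem 5.4).
- **A matching lower bound.** In the worst case over $k$, this is optimal up to polylogarithmic terms, even for matroid rank functions (Theorem 6.3). The best ratio with polylogarithmically many queries per round is thus $\tilde\Theta(\max\{b^{-1/2},n^{-1/3}\})$. For constant $\rho$, even $2^{\Omega(b)}$ bits of advice leave a cost of $\Omega(b/\log n)$ queries per round.
- **The barrier at $1/2$ survives preprocessing.** For $b=1$, ratio $1/2+\epsilon$ needs $n^{c}$ amortized queries even with $2^{n^c}$ bits of advice, where $c=\Omega(\epsilon/\log^2(2/\epsilon))$ (Theorem 6.4). The proof uses only costs $0$ and $\infty$, so it also applies to unregularized dynamic maximization.

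**Technical Overview.** Each factor of $\rho$ in the upper bound has its own source. Subsampling the elements saves one, and querying them in blocks saves a second. The difficulty is to keep the second saving when prices change, since one batch can damage many blocks. Our sampler does no work when a block is damaged. It rescans its blocks only after fresh samples fail, and such a failure almost always lets it discard half of them permanently.

The third factor comes from preprocessing. We split the ground set into *bundles*, whose subsets have value at least proportional to their size, and a remainder that contains no good solution. If many bundled elements are cheap, the cheap part of some bundle is already a solution. Otherwise only $\tilde O(\rho n)$ elements need to be searched.

The lower bounds rest on an embedding lemma. It places exponentially many arbitrary monotone submodular functions on overlapping subsets of one ground set, with a small additive error. Each query to the combined function depends on only a small part of the embedded ones. Hence a single utility can contain more independent hard instances than the advice can describe.

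## 2 RELATED WORK

**Regularized and Dynamic Submodular Maximization.** Offline, ratio $1-1/e$ is achievable (Sviridenko et al., 2017; Harshaw et al., 2019). This guarantee is also used as an approximate demand query (Dütting et al., 2023). Kazemi et al. (2021) and Nikolakaki et al. (2021) obtained $(3-\sqrt5)/2-\epsilon$ in streams. Without costs, ratio $1/2-\epsilon$ can be maintained with polylogarithmically many queries per update (Lattanzi et al., 2020; Banihashem et al., 2023), while $1/2+\epsilon$ needs $n^{\tilde\Omega(\epsilon)}/k^3$ (Chen & Peng, 2022). The instance that we embed for Theorem 6.4 is a variant of Chen and Peng's tree, which builds on Feldman et al. (2020). Agarwal & Balkanski (2024) allow precomputation from predicted update times. Our algorithm receives no predictions.

**Preprocessing Submodular Functions.** With polynomially many queries, Goemans et al. (2009) construct $\hat f$ with $\hat f\le f\le O(\sqrt n\log n)\hat f$, and they show that this is nearly optimal. Maximizing $\hat f-\ell$ then gives ratio $\tilde\Omega(n^{-1/2})$ for every price vector. We use their idea of hiding a set of low rank. Balcan & Harvey (2018) build matroids with superpolynomially many prescribed sets of low rank. Our embedding lemma extends this idea from prescribed ranks to prescribed submodular functions.

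**Sublinear Query Complexity.** Kuhnle (2021) reduces the number of queries by grouping elements into blocks. Li et al. (2022) prove an $\Omega(n/\log n)$ static lower bound from the limited information in each answer. We use both ideas, along with sample-and-prune (Kumar et al., 2015), the logarithmic method (Bentley & Saxe, 1980), and encoding arguments against advice (Gennaro & Trevisan, 2000).

## 3 PRELIMINARIES

Let $\mathcal N$ be a ground set of size $n\ge2$, and let $1\le k,b\le n$. Write $f(A\mid Z)=f(A\cup Z)-f(Z)$ and $f(e)=f(\{e\})$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors.

**Definition 3.1** (Utility). *A* utility *is a monotone submodular function $f$ with $f(\varnothing)=0$.*

For a utility, $f(A\mid Z)$ is nondecreasing in $A$ and nonincreasing in $Z$. If a set $G$ is ordered and $w_e$ is the marginal gain of $e$ over its predecessors, then
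$$f(A)\ge \sum_{e\in A}w_e\quad\text{for all }A\subseteq G,\text{ with equality for }A=G.\tag{1}$$

**Definition 3.2** (DRSR). *The algorithm first preprocesses a utility $f$ through a value oracle. All costs are initially $\infty$. In each round $t$, at most $b$ elements receive new costs in $[0,\infty]$, giving the modular function $\ell^t$, and the algorithm outputs $S_t$ with $|S_t|\le k$. Let $O_t$ maximize $F_t=f-\ell^t$ over sets of size at most $k$. The algorithm has* ratio *$\rho$ if $\mathbb E[F_t(S_t)]\ge\rho f(O_t)-\ell^t(O_t)$ for every $t$.*

The price sequence does not depend on the algorithm's random bits. Only oracle queries are counted. The *amortized query complexity* is $q$ if, for every $t$, the first $t$ rounds use at most $qt$ queries in expectation. An algorithm *with $z$ bits of advice* has no preprocessing phase. Instead, it starts with a $z$-bit string that may depend arbitrarily on $f$ and on its random bits.

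We use one external result, and only for the upper bound when $\rho\ge1/\mathrm{polylog}\,n$.

**Theorem 3.3** (Anonymous, 2026, Theorem 5.4). *Let $\epsilon\in(0,1/10]$. Under oblivious insertions and deletions with at most $n$ active elements, BATCHREG has ratio $(3-\sqrt5)/2-\epsilon$ and uses $\mathrm{poly}(\log n,\log k,1/\epsilon)$ expected amortized queries per update.*

## 4 ALGORITHMS FOR THE DRSR PROBLEM

This section presents REPRICE. We describe the procedure for one estimate $H$ of the benchmark's utility, and then explain which estimates are used in each round.

Let $\Lambda=\lceil\log_2n\rceil+4$, and let $\theta$ be the integer power of two in $[128\rho\Lambda^3,256\rho\Lambda^3)$. If $\theta>1$, we run BATCHREG with $\epsilon=1/25$. A price change then deletes the element's current copy and, if the new price is finite, inserts a parallel copy with that price. From now on assume $\theta\le1$. During preprocessing we query all singletons and draw a set $U$ that contains each element independently with probability $\theta$.

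### 4.1 Algorithm for a Fixed Value of H

An *instance* is a pair $(H,h)$ of integer powers of two with $1/\theta\le h\le k$. Its parameters and candidate sets are
$$m=\theta h,\qquad \gamma=3\rho H,\qquad \tau=4\gamma/m,\qquad v=H/(16\Lambda^2),$$
$$\mathcal N_H=\{e: H/(4k)\le f(e)\le H\},\qquad V_t(H,h)=\{e\in\mathcal N_H:\ell^t_e\le\rho H/h\}.$$
The instance *succeeds* in round $t$ if it produces $X\subseteq V_t(H,h)$ with $|X|\le h$ and $f(X)\ge\gamma$. Such a set satisfies $F_t(X)\ge2\rho H$.

**Block Sampler.** Algorithm 1 searches a set $W$ of candidates. An element of $W$ is *live* until it is next repriced, and $B^\circ$ denotes the live part of a block $B$. The set $Z$ is used only for filtering and may contain elements that are no longer live.

**Algorithm 1** Block sampler for an instance $(H,h)$

```
procedure CREATE(W)
    split W ∩ U into blocks of 1/θ elements (the last may be smaller)
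    C ← the set of these blocks;  Z ← ∅

function PROBE
    while C ≠ ∅ do
        for i = 1, …, 2Λ do
            draw m blocks from C independently and uniformly
            X_i ← the union of their live parts
        if f(X_i) ≥ γ for some i then return X_i
        C_i ← {B ∈ C : f(B° | Z ∪ X_i) ≥ τ} for each i
        if |C_i| ≤ |C|/2 for some i then Z ← Z ∪ X_i;  C ← C_i
    return ∅
```

**Small Batches.** Suppose $b\le\theta n$. Divide time into epochs of $n$ rounds. In the first round of each epoch after the first, regard every element as repriced. In the $r$-th round of an epoch, the binary expansion of $r$ partitions the epoch's rounds so far into at most $\Lambda$ dyadic intervals.

For each such interval $I$, let $W_I$ consist of the elements of $V_t(H,h)$ that were last repriced during $I$. We call CREATE$(W_I)$ the first time the triple $(H,h,I)$ is needed. Afterwards, the current $W_I$ is exactly the set of live elements of that sampler. The instance calls PROBE once for each of the intervals.

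**Bundle Construction.** If $b>\theta n$, we preprocess every instance with $\mathcal N_H\neq\varnothing$ by a sequence of passes. A pass starts from $G=\varnothing$ and scans the elements of $\mathcal N_H$ that are not yet in a bundle. Whenever $w_e:=f(e\mid G)\ge v/h$, it records $w_e$ and adds $e$ to $G$.

As soon as $G$ contains, for some $g\ge1$, $g$ elements with $w_e\ge v/g$, these $g$ elements become a bundle and a new pass begins. This happens at the latest when $|G|=h$. The construction stops when a pass ends without a bundle.

**Large Batches.** Suppose $b>\theta n$. In round $t$, let $W$ be the set of bundled elements of $V_t(H,h)$. If $|W|>\theta n$, some bundle $B$ has $|B\cap W|>\theta|B|$, and the instance returns $B\cap W$. Otherwise it calls CREATE$(W)$ and then PROBE.

### 4.2 Estimating the Value of H

Let $\mu_t$ be the largest value $f(e)$ among elements with $\ell_e^t\le\rho f(e)$, or $0$ if there is none. In round $t$, REPRICE runs the instances with $\mu_t\le H\le2k\mu_t$. There are at most $\Lambda^2$ of them. It returns the best set under $F_t$ among their results, all singletons, and $\varnothing$.

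## 5 THEORETICAL ANALYSIS

We give the steps of the analysis here and prove them in Appendix A.1. The first step shows that rescanning costs little over the whole life of a sampler, and that an empty result certifies that no good solution remains among its elements.

**Lemma 5.1.** *A sampler that is created with $M$ blocks and probed $p$ times uses $O(\Lambda(M+p))$ expected queries. If PROBE returns $\varnothing$, then $f(A)\le\Lambda\gamma+|A|\tau$ for every set $A\subseteq W\cap U$ of live elements.*

A good solution with small singleton values is likely to violate this certificate even after subsampling.

**Lemma 5.2.** *Let $O^*\subseteq W$ be a set of at most $h$ live elements, chosen independently of $U$. Suppose $f(O^*)\ge H/(4\Lambda^2)$ and $f(e)\le2\rho H$ for all $e\in O^*$. Then PROBE succeeds with probability at least $1/2$.*

For large batches, we also need the two properties of the bundles.

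**Lemma 5.3.** *Every bundle $B$ has $|B|\le h$, and $f(A)\ge v|A|/|B|$ for all $A\subseteq B$. Every set of at most $h$ unbundled elements of $\mathcal N_H$ has utility at most $H/(8\Lambda)$.*

Sorting the benchmark solution by cost identifies an instance to which these lemmas apply. This gives the upper bound.

**Theorem 5.4.** *For every $\rho\in(0,1/3]$ and all $k$ and $b$, REPRICE has ratio $\rho$ for the DRSR problem. It makes $\tilde O(n^2)$ preprocessing queries, and its amortized query complexity is*
$$\tilde O\big(1+\min\{\rho^2b,\ \rho^3n\}\big).$$

## 6 LOWER BOUNDS

We first show how to combine many utilities into one. All proofs are in Appendices A.2–A.4.

**Lemma 6.1** (Embedding). *Let $0<s\le R$. Let $V_1,\dots,V_N\subseteq\mathcal N$ have pairwise intersections of size at most $\lambda\le s^2/(8R)$. Let $g_j$ be a utility on $V_j$ with singleton values at most $1$. Define*
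$$\Gamma(T,J)=|T|+\sum_{j\in J}\big(s+g_j(T\cap V_j)-|T\cap V_j|\big),\qquad f(S)=\min\Big\{R,\ \min_{T\supseteq S,\ |J|\le4R/s}\Gamma(T,J)\Big\}.$$

*(a) The function $f$ is a utility on $\mathcal N$, and $f(S)\le\min\{R,|S|\}$.*

*(b) For $S\subseteq V_j$, we have $\min\{R,g_j(S)\}\le f(S)\le g_j(S)+s$.*

*(c) Suppose also that $g_j(X)\ge\eta|X|$ for all $j$ and $X$, where $0<\eta\le1$, and that $\lambda\le s^2/(8K)$ for $K=R/\eta$. Then for every $S$ there are sets $T_j\subseteq V_j$ with $\sum_j|T_j|\le3K$, not depending on the functions $g_j$, such that $f(S)$ is determined by the values of each $g_j$ on the subsets of $T_j$.*

For the trade-off, each $g_j$ counts the elements of a hidden set $Y_j$. We price the elements so that guessing is unprofitable. Each unit of profit from $Y_j$ then requires a bit of information.

**Lemma 6.2.** *Let each $V_j$ be split into groups of $2a$ elements, and let $Y_j$ contain one uniform element of each group, with all choices independent. Suppose a deterministic procedure reads $z$ bits that depend on $(Y_j)_j$, asks $X$ adaptive questions with answers in $\{0,\dots,n\}$, and outputs sets $S_j\subseteq V_j$. Then*
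$$\mathbb E\sum_j\big(|S_j\cap Y_j|-|S_j|/a\big)\le z+\mathbb E[X]\log_2(n+1).$$

One random set $V_1$ suffices to defeat preprocessing queries. Exponentially many sets defeat advice.

**Theorem 6.3.** *There are constants $c,C>0$ such that the following holds. Let $\rho\in(0,1]$, $Q=\min\{\rho^2b,\rho^3n\}$, $Q'=\min\{\rho^2b,\rho^5n\}$, and $k\ge Q/\rho$. Consider a DRSR algorithm with ratio $\rho$ and amortized query complexity $q$ on matroid rank functions.*

*(i) If $Q\ge C\log n$ and the algorithm makes at most $2^{cQ}$ preprocessing queries, then $q\ge cQ/\log n$.*

*(ii) If $Q'\ge C$ and the algorithm has at most $2^{c\rho Q'}$ bits of advice, then $q\ge cQ'/\log n$.*

Part (i) covers all polynomial preprocessing once $Q\ge\log^2n$ and $n$ is large, so it matches Theorem 5.4. Part (ii) gives the same query bound when $b\le\rho^3n$ or when $\rho$ is constant.

For single updates, counting the bits in each answer is too weak. We instead embed many copies of a search problem and use Lemma 6.1(c) to limit how much of it one query can search.

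**Theorem 6.4.** *For every $\epsilon\in(0,1/2]$ there is $c=\Omega(\epsilon/\log^2(2/\epsilon))$ such that, for all sufficiently large $n$ and a suitable $k$, the following holds. Every DRSR algorithm for $b=1$ with ratio $1/2+\epsilon$ and at most $2^{n^c}$ bits of advice has amortized query complexity at least $n^c$. This holds even if all costs lie in $\{0,\infty\}$.*

## 7 CONCLUSION

For ratios up to $1/3$ and polynomial preprocessing, we determined the query cost of repricing for every batch size, up to polylogarithmic terms and in the worst case over $k$. We also showed that the dynamic barrier at $1/2$ persists with $2^{n^c}$ bits of advice.

Two gaps remain. With advice in place of preprocessing queries, our bounds differ when $\rho$ is polynomially small and $b\gg\rho^3n$. We also do not determine the trade-off for $k<Q/\rho$. Our results are theoretical, and the logarithmic factors are not optimized.

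# APPENDIX

## A OMITTED PROOFS

### A.1 Analysis of the Algorithm

**Proof of Lemma 5.1.** Call a sample $X_i$ *useless* if $f(X_i)<\gamma$ and $|C_i|>|C|/2$. We claim that, from any state, a sample is useless with probability at most $2/3$.

Expose its $m$ draws in order. A block is *good at step $j$* if its live part has marginal gain at least $\tau$ over $Z$ and the live parts of the first $j-1$ draws. Let $\xi_j=1$ if the $j$-th draw is good at step $j$, or if at most half of $C$ is good at that step. Otherwise let $\xi_j=0$. Then $\mathbb E\xi_j\ge1/2$.

If the sample is useless, more than half of $C$ is good after all draws, and hence at every step. In that case
$$\tau\sum_j\xi_j\le f(X_i\mid Z)\le f(X_i)<\gamma=m\tau/4.$$
Markov's inequality applied to $m-\sum_j\xi_j$ proves the claim.

An iteration of the loop returns, halves $C$, or stalls. Returning iterations cost $O(\Lambda p)$ in total. Halving iterations cost $O(\Lambda|C|)$ each, and so $O(\Lambda M)$ in total. An iteration stalls with conditional probability at most $(2/3)^{2\Lambda}\le1/(2n)$, and then costs $O(\Lambda n)$. There are at most $M+p$ other iterations, each preceded by at most $1/n$ stalls in expectation. This proves the query bound.

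There are at most $\Lambda$ halvings, and each adds to $Z$ a set of value less than $\gamma$. Thus $f(Z)\le\Lambda\gamma$. When a block leaves $C$, it satisfies $f(B^\circ\mid Z)<\tau$. This remains true because $B^\circ$ shrinks and $Z$ grows. If $C=\varnothing$, we conclude that $f(A)\le f(Z)+\sum_{e\in A}f(e\mid Z)\le\Lambda\gamma+|A|\tau$. □

**Proof of Lemma 5.2.** Let $A=O^*\cap U$. Take the weights of equation 1 for $O^*$, and put $\omega=\sum_{e\in A}w_e\le f(A)$. Then
$$\mathbb E\omega=\theta f(O^*)\ge32\Lambda\rho H,\qquad \operatorname{Var}\omega\le2\rho H\,\mathbb E\omega.$$
By Chebyshev's inequality, $\omega<\mathbb E\omega/2$ has probability at most $8\rho H/\mathbb E\omega\le1/4$. Since $\mathbb E|A|\le m$, the event $|A|>4m$ has probability at most $1/4$. Outside these two events, using $\Lambda\ge4$,
$$f(A)\ge16\Lambda\rho H>5\Lambda\gamma\ge(\Lambda+16)\gamma\ge\Lambda\gamma+|A|\tau.$$
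By Lemma 5.1, PROBE does not return $\varnothing$. It therefore returns a set of at most $m/\theta=h$ live elements with utility at least $\gamma$. □

**Proof of Lemma 5.3.** The first statement follows from the construction and equation 1. In the final pass, the $g$-th largest weight in $G$ is below $v/g$ for every $g$, so $f(G)\le v(1+\ln n)\le\Lambda v$. Every unbundled element has marginal gain below $v/h$ over the final $G$. Any $h$ unbundled elements therefore have utility at most $(\Lambda+1)v\le H/(8\Lambda)$. □

**Proof of Theorem 5.4.** If $\theta>1$, then $\rho>1/(256\Lambda^3)$. Theorem 3.3 gives ratio above $1/3$ with $\tilde O(b)=\tilde O(\rho^3b)$ queries per round, which is within the claimed bound. Assume now that $\theta\le1$.

*Approximation.* Fix $t$, and let $O$ maximize $\rho f-\ell^t$ over sets of size at most $k$. If the maximum is $0$, the empty set suffices. Otherwise $\ell^t(O)<\rho f(O)$, and it is enough to prove $\mathbb E[F_t(S_t)]\ge\rho f(O)$.

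Optimality and submodularity give $\ell^t_e\le\rho f(e)$ for each $e\in O$. Hence $f(e)\le\mu_t$ on $O$, and $f(O)\le k\mu_t$. If $\mu_t\ge2\rho f(O)$, some singleton has profit at least $(1-\rho)\mu_t\ge\rho f(O)$.

Otherwise, let $H$ be the power of two with $f(O)\le H<2f(O)$. Then $\mu_t<2\rho H\le H\le2k\mu_t$. Remove from $O$ the elements with $f(e)<H/(4k)$. The rest lies in $\mathcal N_H$ and has utility at least $H/4$. Sort it by nonincreasing cost, and form groups from positions $h,\dots,2h-1$ for $h=1,2,4,\dots$.

There are at most $\Lambda$ groups, so one group $O'$ has $f(O')\ge H/(4\Lambda)$. It has at most $h\le k$ elements, each of cost at most $\ell^t(O)/h\le\rho H/h$. Also $2\rho Hh\ge f(O')$, so $h\ge1/(8\rho\Lambda)\ge1/\theta$. Thus $(H,h)$ is run in round $t$, and $O'\subseteq V_t(H,h)$. There are three cases.

1. If $b\le\theta n$, the sets $W_I$ partition $V_t(H,h)$. Some $O^*=O'\cap W_I$ has utility at least $H/(4\Lambda^2)$, and Lemma 5.2 applies.
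2. If $b>\theta n$ and $|W|\le\theta n$, Lemma 5.3 gives $f(O'\cap W)\ge H/(8\Lambda)\ge H/(4\Lambda^2)$. Lemma 5.2 applies to $O^*=O'\cap W$.
3. If $b>\theta n$ and $|W|>\theta n$, Lemma 5.3 shows that the returned set has at most $h$ elements and utility at least $\theta v\ge\gamma$.

In the first two cases, $O^*$ depends only on $f$ and the prices, so it is independent of $U$. In all cases the instance succeeds with probability at least $1/2$. Since the output never has negative profit, $\mathbb E[F_t(S_t)]\ge\rho H\ge\rho f(O)$.

*Queries.* Each element lies in at most $\Lambda$ sets $\mathcal N_H$, and $h$ takes at most $\Lambda$ values. Building the bundles of one instance takes $O(|\mathcal N_H|^2)$ queries, so preprocessing takes $O(\Lambda^2n^2)$.

The sets passed to CREATE do not depend on $U$, so a set $W$ yields at most $\theta^2|W|+1$ blocks in expectation. Every sampler is probed at least once, and each round has at most $\Lambda^3$ probes.

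For small batches, the first $t$ rounds contain at most $(b+1)t$ price changes, including the artificial ones. Each change contributes an element to at most $\Lambda^3$ samplers. For large batches, each round creates at most $\Lambda^2$ samplers, each with $|W|\le\theta n$. In both cases Lemma 5.1 gives $O(\Lambda^4(1+\theta^2\min\{b,\theta n\}))$ amortized queries, which also covers evaluating the results. Substituting $\theta=O(\rho\Lambda^3)$ completes the proof. □

### A.2 The Embedding Lemma

**Proof of Lemma 6.1.** Write $V_J=\bigcup_{j\in J}V_j$. If $|J|\le4R/s$, then $|J|\lambda\le s/2$, and
$$\sum_{j\in J}|T\cap V_j|\le|T\cap V_J|+\binom{|J|}2\lambda\le|T\cap V_J|+\frac{s|J|}4.$$
For such $J$ we therefore have
$$\Gamma(T,J)\ge|T\setminus V_J|+\tfrac34s|J|+\sum_{j\in J}g_j(T\cap V_j).\tag{2}$$

(a) Equation 2 and the choice $(T,J)=(S,\varnothing)$ give $0\le f(S)\le\min\{R,|S|\}$. Monotonicity holds by definition.

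Each function $d_j(T)=|T\cap V_j|-g_j(T\cap V_j)$ is nondecreasing and supermodular. It follows that
$$\Gamma(T,J)+\Gamma(T',J')\ge\Gamma(T\cup T',J\cup J')+\Gamma(T\cap T',J\cap J').\tag{3}$$
Indeed, the terms $|T|$ and $s|J|$ are modular. For $j\in J\cap J'$ use the supermodularity of $d_j$, and for $j$ in exactly one of $J,J'$ use its monotonicity.

Now take sets $S,S'$. If one of them has value $R$, the submodular inequality follows from monotonicity and $f\le R$. Otherwise take minimizers $(T,J)$ and $(T',J')$. By equation 2, $|J|,|J'|<4R/(3s)$. The pairs on the right of equation 3 are thus admissible for $S\cup S'$ and $S\cap S'$, which proves submodularity.

(b) The pair $(S,\{j\})$ gives the upper bound. For the lower bound, consider any admissible $(T,J)$. If $j\in J$, equation 2 gives $\Gamma(T,J)\ge g_j(S)$. If $j\notin J$, then $|T\setminus V_J|\ge|S|-\lambda|J|$. Since $\lambda\le s/8$, equation 2 gives $\Gamma(T,J)\ge|S|\ge g_j(S)$.

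(c) Equation 2 gives $\Gamma(T,J)\ge\eta|T|$. So $f(S)=R$ when $|S|\ge K$, and we may take all $T_j$ empty.

Suppose $|S|<K$, and let $J_S=\{j:|S\cap V_j|>s/2\}$. We have $|J_S|\le4K/s$. Otherwise, $x=\lceil4K/s\rceil$ of these indices would give
$$|S|\ge xs/2-\binom x2\lambda\ge xs/4\ge K.$$
For $j\in J_S$, let $T_j$ consist of the elements of $V_j$ that lie in $S$ or in another $V_i$ with $i\in J_S$. Let the other $T_j$ be empty. Then $\sum_j|T_j|\le|S|+|J_S|^2\lambda\le3K$.

Choose a minimizer $(T,J)$ for $S$ with $|T|+|J|$ as small as possible. Every element of $T\setminus S$ lies in at least two sets $V_j$ with $j\in J$, since otherwise removing it would not increase $\Gamma$. Hence $|T\cap V_j|\le|S\cap V_j|+s/2$ for $j\in J$. Moreover $|T\cap V_j|>s$, since otherwise removing $j$ would not increase $\Gamma$.

Thus $J\subseteq J_S$, and $T\cap V_j\subseteq T_j$ for all $j\in J$. The minimum can be restricted to pairs with these two properties, and their values are determined by the stated restrictions. □

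To apply the lemma we need many sets with small intersections. For a fixed set $A$, a uniformly random set $V$ of size $\nu$, and a positive integer $x\ge6|A|\nu/n$,
$$\mathbb P[|A\cap V|\ge x]\le\binom{|A|}x(\nu/n)^x\le2^{-x}.\tag{4}$$

**Lemma A.1.** *If $1\le\nu\le n$ and $\lambda\ge6\nu^2/n$, there are $N=\lceil2^{\lambda/2}\rceil$ subsets of $\mathcal N$ of size $\nu$ whose pairwise intersections have size at most $\lambda$.*

*Proof.* Draw the sets independently. Apply equation 4 with $x=\lceil\lambda\rceil$, and note that $\binom N22^{-\lambda}<1$. □

### A.3 The Query Trade-off

**Proof of Lemma 6.2.** For a fixed $S\subseteq V_j$, a product over the groups $G$ gives
$$\mathbb E\,2^{|S\cap Y_j|}=\prod_G\Big(1+\frac{|S\cap G|}{2a}\Big)\le e^{|S|/(2a)}\le2^{|S|/a}.$$
A transcript $\pi$ consists of the advice and the answers, and it determines the outputs. Let $\Phi_\pi$ be the sum in the lemma for these fixed outputs. By independence, $\mathbb E\,2^{\Phi_\pi}\le1$.

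Give a transcript with $x$ answers the weight $\omega(\pi)=2^{-z}(n+1)^{-x}$. For each advice string the answer sequences are prefix-free, so $\sum_\pi\omega(\pi)\le1$. The actual transcript $\Pi$ therefore satisfies
$$\mathbb E\big[\omega(\Pi)2^{\Phi_\Pi}\big]\le\sum_\pi\omega(\pi)\,\mathbb E\,2^{\Phi_\pi}\le1.$$
Jensen's inequality gives $\mathbb E\,\Phi_\Pi\le\mathbb E\log_2(1/\omega(\Pi))$, as claimed. □

**Proof of Theorem 6.3.** Let $a=\lceil10/\rho\rceil$. For a positive integer $s$ chosen below, put $R=as$ and $\nu=2a^2s$. Both choices of $s$ will satisfy $R\le Q/\rho\le k$.

Given sets $V_j$ of size $\nu$, draw the sets $Y_j$ as in Lemma 6.2, so that $|Y_j|=R$. Apply Lemma 6.1 with $g_j(X)=|X\cap Y_j|$. The resulting utility is integer-valued and satisfies $f(S)\le|S|$, so it is a matroid rank function.

In round $j$, the cost is $1/a$ on $V_j$ and $\infty$ elsewhere. This changes at most $4a^2s$ costs. We have $f(Y_j)=R$ and $F_j(S)\le(1-1/a)f(S)$ for all $S$. Hence every optimum has utility $R$ and cost $s$, and the algorithm must achieve $\mathbb E[F_j(S_j)]\ge\rho R-s\ge9s$. In particular $S_j\subseteq V_j$ almost surely. By Lemma 6.1(b),
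$$\mathbb E\big[|S_j\cap Y_j|-|S_j|/a\big]\ge8s.\tag{5}$$

(i) Take $s=\lfloor\min\{b/(4a^2),n/(12a^3)\}\rfloor=\Omega(Q)$. Use one round and a uniformly random set $V_1$. Then
$$f(S)=\min\{R,\ |S|,\ s+|S\setminus V_1|+|S\cap Y_1|\}.$$
Fix the algorithm's random bits, and run its preprocessing on $f_0(S)=\min\{R,|S|\}$. For each query $S$, fix a subset $S'$ of size $\min\{R,|S|\}$. If $|S'\cap V_1|\le s$, then $f(S')=|S'|$, and so $f(S)=f_0(S)$.

By equation 4, this condition fails with probability at most $2^{-s}$ per query. For suitable $c$ and $C$, there are at most $2^s/n$ queries. So with probability at least $1-1/n$, the set $V_1$ is such that preprocessing runs identically for every $Y_1$.

Conditional on such a $V_1$, Lemma 6.2 applies with $z=0$. For any other $V_1$, the quantity in equation 5 is at most $n$. Averaging gives $8s\le q\log_2(n+1)+1$.

(ii) Take $s=\lfloor\min\{b/(4a^2),n/(192a^5)\}\rfloor=\Omega(Q')$ and $\lambda=s^2/(8R)=s/(8a)$. Then $\lambda\ge6\nu^2/n$, so Lemma A.1 supplies $N\ge2^{s/(16a)}$ sets. For small enough $c$, the advice has at most $N$ bits. Apply Lemma 6.2 for each fixing of the random bits, and sum equation 5 over the $N$ rounds. This gives $8sN\le N+qN\log_2(n+1)$. □

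### A.4 The Barrier at One Half

We define one hard utility, bound the value of solutions that miss its hidden nodes, and then embed many independent copies.

Let $\delta=\epsilon/6$ and $\sigma_r=\sum_{i=1}^r1/i$. Choose an integer $L\ge4$ with $\sigma_L^2/L\le\delta$ and $L=O(\epsilon^{-1}\log^2(2/\epsilon))$. Put
$$d=\lfloor n^{1/(3L)}\rfloor,\qquad D=\lfloor d^{1/4}\rfloor,\qquad k=LD.$$
In the rest of this section, $\epsilon$ is fixed and $n\to\infty$.

**The Base Utility.** Take a complete $d$-ary tree with depths $1,\dots,L$, and call its vertices *pools*. A pool of depth $i$ contains $w_i=d^{L+1-i}$ *nodes*, and each node consists of $D$ elements. In total there are $\nu=LDd^L$ elements.

Independently for each pool of depth $i<L$, choose a uniformly random injection $\pi$ from its $d$ child pools to its nodes. For a child pool $P$, we call $\pi(P)$ a *depth-$i$ link* and make it the parent of every node of $P$. The nodes now form a forest. Only the links are hidden from the algorithm.

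Let $u_i=\sqrt{1-i/L}$, $\alpha_i=u_{i-1}-u_i$, and $p_i=\alpha_i/u_{i-1}$. Mark each node of depth $i$ independently with probability $p_i$. A node is *first* if it is marked and none of its proper ancestors is. At depth $i$, this has probability $\alpha_i$. For a set $X$, let $x_v$ be the fraction of the elements of node $v$ that lie in $X$. Define
$$\phi(X)=1-\mathbb E\prod_{v\text{ first}}(1-x_v),$$
where the expectation is over the marks. This is an average of coverage functions, and hence a utility. A whole node of depth $i$ has value $\alpha_i$, and each of its elements has value $\alpha_i/D$. From $\alpha_i(u_{i-1}+u_i)=1/L$ we obtain
$$\alpha_i^2\le\frac1{L(L-i+1)},\qquad \alpha_iu_i=\frac1{2L}-\frac{\alpha_i^2}2.\tag{6}$$

**Lemma A.2.** *Let $P_1,\dots,P_L$ be a root-to-leaf path of pools, and let $o_i=\pi(P_{i+1})$ for $i<L$. Some set of $k$ elements from these pools has $\phi=1$. Every set $X$ of at most $k$ elements from these pools satisfies*
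$$\phi(X)\le\tfrac12+\delta+\sum_{i<L}\alpha_i\,\mathbf 1[X\text{ meets }o_i].$$

*Proof.* Take all elements of $o_1,\dots,o_{L-1}$ and of one node of $P_L$. Since $p_L=1$, one of these nodes is always first, so this set has $\phi=1$.

For the upper bound, subadditivity lets us assume that $X$ meets no $o_i$. Let $y_i=\sum_{v\in P_i}x_v$, so that $\sum_iy_i\le L$. For $i<L$, let $\beta_i=-\ln(1-p_i)=\ln(u_{i-1}/u_i)$.

The events that $o_j$ is first, for $j<L$, are disjoint. On the $j$-th event, a node of $P_i$ is first exactly when $i\le j$ and it is marked. We use $1-px\ge(1-p)^x$ for $x\in[0,1]$, and then $e^{-x}\ge1-x$:
$$
\begin{aligned}
1-\phi(X)&\ge\sum_{j<L}\alpha_j\prod_{i\le j}\prod_{v\in P_i}(1-p_ix_v)\\
&\ge\sum_{j<L}\alpha_ju_j\exp\Big(-\sum_{i\le j}\beta_i(y_i-1)\Big)\\
&\ge\sum_{j\le L}\alpha_ju_j+\sum_{i<L}\kappa_i(1-y_i),
\end{aligned}
$$
where $\kappa_i=\beta_i\sum_{j=i}^L\alpha_ju_j$ and we used $u_L=0$.

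Put $r=L-i+1$. Then $\beta_i=\frac12\ln\frac r{r-1}$ lies in $[\frac1{2r},\frac1{2(r-1)}]$. By equation 6 and $u_L=0$, the sum $\sum_{j=i}^L\alpha_ju_j$ lies in $[\frac{r-\sigma_r}{2L},\frac{r-1}{2L}]$. Hence
$$\frac{1-\sigma_r/r}{4L}\le\kappa_i\le\frac1{4L}.$$
It follows that $\sum_{i<L}\kappa_iy_i\le\frac14$ and $\sum_{i<L}\kappa_i\ge\frac14-\frac{\sigma_L^2}{4L}$. Also $\sum_j\alpha_ju_j\ge\frac12-\frac{\sigma_L}{2L}$. Together these give $1-\phi(X)\ge\frac12-\sigma_L^2/L\ge\frac12-\delta$. □

**Proof of Theorem 6.4.** *The instance.* Set
$$R=D,\qquad s=\delta D,\qquad \eta=\delta/L,\qquad K=R/\eta,\qquad\lambda=s^2/(8K)=\Theta(d^{1/4}).$$
Since $\nu^2/n\to0$, Lemma A.1 supplies $N=\lceil2^{\lambda/2}\rceil$ sets $V_j$ of size $\nu$. On each $V_j$, place a copy $\phi_j$ of the base utility with independent links, and let $g_j(X)=D\phi_j(X)+\eta|X|$. By equation 6, its singleton values are at most $L^{-1/2}+\eta\le1$. Let $f$ be the utility given by Lemma 6.1.

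For $j=1,\dots,N$ in turn, traverse the pools of copy $j$ in depth-first order. On entering a pool, set the costs of its elements to $0$, one per round. On leaving it, set them back to $\infty$. This sequence has $2\nu N$ rounds and does not depend on the links.

Call a round a *leaf round* if it completes the entry into a pool of depth $L$. In such a round, Lemmas 6.1(b) and A.2 show that the optimum is $D$ and that the output satisfies
$$f(S_t)/D\le\tfrac12+3\delta+\sum_{i<L}\alpha_i\,\mathbf 1[S_t\text{ meets }o_i].\tag{7}$$
Suppose, for a contradiction, that an algorithm has ratio $1/2+\epsilon$, at most $N$ bits of advice, and amortized query complexity $q\le d^{1/8}$.

*From queries to tests.* A *test* asks whether $\pi(P)=v$ for a given pool $P$ and node $v$. A positive answer *finds* that link. We claim that $L|T|^2$ tests determine $g_j$ on all subsets of a set $T\subseteq V_j$.

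Consider the at most $|T|$ nodes that $T$ meets. Their proper ancestors are the nodes $\pi(P)$ for at most $L|T|$ known pools $P$, and distinct pools give distinct nodes. Test each of these pools against each node that $T$ meets. The answers reveal all coincidences among the met nodes and their ancestors. They therefore determine the joint law of which met nodes are first, which proves the claim.

By Lemma 6.1(c), each query to $f$ can thus be answered with at most $9LK^2$ tests. After each leaf round we make at most $k$ further tests: for each $i<L$, we test $P_{i+1}$ against every node of $P_i$ that the output meets. So if the output meets $o_i$, that link is found.

The expected total number of tests is at most $2\nu N(9LK^2q+k)=O(Nd^{L+7/8})$. By Markov's inequality, the number exceeds $x=\lfloor Nd^{L+15/16}\rfloor$ with probability $o(1)$.

*Few links are found.* Fix $i<L$. There are $M=Nd^i$ depth-$i$ links over all copies, and $Mw_i=Nd^{L+1}$. Let $y=\lceil\delta M\rceil$. Fix the algorithm's random bits and all links of other depths.

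Consider an assignment of the depth-$i$ links for which at least $y$ of them are found within $x$ tests. It is determined by three pieces of data:

1. the advice string;
2. the positions of the first $y$ tests that find a new depth-$i$ link;
3. the values of the other $M-y$ depth-$i$ links.

To decode, simulate the run up to the last listed position. A test of a fixed or already found link has a known answer. Any other test is positive exactly when its position is listed. This recovers $y$ links, and the third item gives the rest.

Since $w_i\ge d^2$, there are at least $(w_i-d)^M\ge(w_i/2)^M$ equally likely assignments. For large $n$, the probability of finding $y$ links within $x$ tests is therefore at most
$$2^N\binom xy\frac{w_i^{M-y}}{(w_i/2)^M}\le4^M\Big(\frac{ex}{yw_i}\Big)^y\le4^M\Big(\frac{e}{\delta d^{1/16}}\Big)^{\delta M}=o(1).$$
Hence the expected fraction of depth-$i$ links that are ever found is at most $\delta+o(1)\le2\delta$.

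*Conclusion.* Every depth-$i$ link serves as $o_i$ in the same number of leaf rounds. Average equation 7 over the leaf rounds, the links, and the random bits. Since $\sum_i\alpha_i=1$, we obtain $\frac12+\epsilon\le\frac12+5\delta$, which contradicts $\epsilon=6\delta$.

Thus $q>d^{1/8}$ whenever the advice has at most $N$ bits. For $c=1/(25L)$ and large $n$, we have $n^c\le d^{1/8}$ and $2^{n^c}\le N$. This proves the theorem. □
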